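# Online Non-Linear Covering with Predictions for All Local-Smoothness Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Kevi and Nguyễn studied online fractional covering with predictions when the cost is the multilinear extension of a monotone set function. Their theorem requires $(\lambda,\mu)$-local smoothness with $\mu=O(1/\log d)$, where $d$ is the row sparsity. We remove this restriction. For any $\lambda\ge1$ and $\mu>0$, let $p\ge1+\mu$ solve $((p-1)/\mu)^{p-1}=\lambda$. For every $\varepsilon\in(0,1]$, we give a deterministic algorithm that is $(e^\mu+\varepsilon)$-consistent and $O_{\lambda,\mu}(\log^p d/\varepsilon)$-robust against the integral optimum. The exponent $p$ is optimal. When $\lambda\ge e^\mu$, the whole trade-off is optimal up to a factor depending only on $\lambda$ and $\mu$.

We also determine the dependence on $\lambda$ for deterministic algorithms and predictions revealed online, when $\lambda\ge5$, $d\ge3$ and $0<\mu\le c/\log d$ for a small constant $c$. Consistency $e^\mu+\varepsilon$ then has optimal robustness $\Theta(\lambda^2\log d/\varepsilon)$, and robustness $\Theta(\lambda\log d)$ forces consistency $\Omega(\lambda)$. Hence the earlier guarantee cannot hold with constants independent of $\lambda$.

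**Keywords and phrases** learning-augmented algorithms, online covering, multilinear extension, local smoothness, lower bounds

## 1 Introduction

Competitive analysis protects an online algorithm against every input, but it gives no credit for knowing which inputs are likely. Algorithms with predictions [13] try to use such knowledge safely. They should do almost as well as a good forecast and remain competitive under a bad one.

Bamas, Maggiori and Svensson [4] achieved this for linear covering problems by adding predictions to the online primal-dual method. Kevi and Nguyễn [12] considered monotone costs that need not be linear or convex. They measure non-linearity by the local-smoothness parameters $(\lambda,\mu)$ of [15]. Both [12] and [15] require $\mu$ to shrink like $1/\log d$. For a fixed $\mu$, they therefore say nothing once the constraints involve more than a constant number of resources. This paper gives guarantees for all parameters, together with lower bounds.

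### 1.1 Model

We use the model of [12]. A set $\mathcal E$ of $n$ resources and a non-decreasing cost $f:2^{\mathcal E}\to\mathbb R_+$ with $f(\emptyset)=0$ are known in advance. Covering constraints with at most $d$ non-zero coefficients arrive one at a time. The algorithm maintains a non-decreasing vector $x\in[0,1]^n$ that satisfies them. It pays $F(x)$, where $F$ is the multilinear extension of $f$. The benchmark $\mathrm{OPT}$ is the least cost of a set satisfying all constraints.

With each constraint, an oracle recommends some resources. Let $P_t$ be the set recommended up to step $t$, and let $P$ be the final such set. The prediction is *feasible* if $P_t$ satisfies constraint $t$ for every $t$. An algorithm is *$C$-consistent* if $F(x)\le C f(P)$ whenever the prediction is feasible. It is *$R$-robust* if $F(x)\le R\cdot\mathrm{OPT}$ on every input. As in [12], the algorithm knows $d$, $\lambda$ and $\mu$.

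### 1.2 Contribution

The main theorem of [12] assumes that $F$ is $(\lambda,\mu_0/\ln(1+2d^2/\eta))$-locally smooth, with $\mu_0<1$ and $\eta\in(0,1]$. It asserts consistency $O(\frac1{1-\eta})$ and robustness $O(\frac{\lambda}{1-\mu_0}\ln\frac d\eta)$.

For $\lambda\ge1$ and $\mu>0$, let $r\ge1$ be the unique solution of $r^{\mu r}=\lambda$, and put
$$p=1+\mu r,\qquad \rho=3\big(\lceil\log_2d\rceil+1\big).$$
Thus $\lambda=r^{p-1}$ and $\mu=(p-1)/r$. We write $H_j$ for the $j$-th harmonic number.

▶ **Theorem 1.** *Let $F$ be $(\lambda,\mu)$-locally smooth, for any $\lambda\ge1$ and $\mu>0$. There is a deterministic $\lambda(p\rho)^p$-competitive algorithm. For every $\varepsilon\in(0,1]$, there is a deterministic algorithm that is $(e^\mu+\varepsilon)$-consistent and $\frac{2e^{2\mu}\lambda^2}{\varepsilon}(p\rho)^p$-robust.*

To our knowledge, this is new even without predictions. The restriction on $\mu$ cannot be avoided by enlarging $\lambda$: some costs need a constant $\mu$ for every $\lambda$ (see Lemma 13).

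▶ **Theorem 2.** *Let $\lambda\ge1$, $\mu>0$ and $d\ge2$. If an algorithm is $C$-consistent and $R$-robust for all $(\lambda,\mu)$-locally smooth objectives, then*
$$R\ge\Big(\frac{H_{d-1}}2\Big)^p\qquad\text{and}\qquad C\ge\min\{\lambda,e^\mu\}+\frac1{2R}\Big(\frac{H_{d-1}}2\Big)^p.$$

So for fixed $\lambda\ge e^\mu$ and $\varepsilon\in(0,1]$, the best robustness at consistency $e^\mu+\varepsilon$ is $\Theta(\log^pd/\varepsilon)$. Consistency $e^\mu$ itself is incompatible with finite robustness.

**Example.** If $\lambda=2$ and $\mu=1/2$, then $p=2$. The hypothesis of [12] fails for these parameters for every $d\ge2$. We obtain consistency $\sqrt e+\varepsilon$ with robustness $O(\log^2d/\varepsilon)$, and this is optimal.

For small $\mu$, we also find the dependence on $\lambda$.

▶ **Theorem 3.** *Let $F$ be $(\lambda,\mu)$-locally smooth with $\lambda\ge1$ and $0<\mu\le4/(5\rho)$. There are deterministic algorithms that are*

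*(a) $15\lambda$-consistent and $5\lambda\rho$-robust;*

*(b) $(e^\mu+\varepsilon)$-consistent and $18\lambda^2\rho/\varepsilon$-robust, for any given $\varepsilon\in(0,1]$.*

The proof in [12, Lemma 5] works with $\mu\le1/(4\ln(1+2d^2/\eta))$. Theorem 3 covers this range, since $\rho\le\frac{16}5\ln(1+2d^2)$.

▶ **Theorem 4.** *Let $\lambda\ge5$, $0<\mu\le\ln2$ and $d\ge3$. Put $\ell=\lambda-1$ and $h=H_{d-1}-1$. Suppose that a deterministic algorithm is $C$-consistent and $R$-robust for all $(\lambda,\mu)$-locally smooth objectives, with predictions revealed online. Then*

*(i) $R\ge\ell h/4$;*

*(ii) if $R\le\ell^2h/32$, then $C\ge\ell/6$;*

*(iii) $C\ge e^\mu+\ell^2h/(48R)$.*

Where both theorems apply, they give the following picture for suitable absolute constants $c_1<c_2$.

| Robustness $R$ | Best consistency |
|---|---|
| $R<c_1\lambda\log d$ | no such algorithm |
| $c_2\lambda\log d\le R\le c_1\lambda^2\log d$ | $\Theta(\lambda)$ |
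| $R\ge c_2\lambda^2\log d$ | $e^\mu+\Theta(\lambda^2\log d/R)$ |

**A correction to [12].** Fix $d=3$ and $\eta=\mu_0=1/2$, and let $\lambda$ grow. The theorem of [12] promises $C=O(1)$ and $R=O(\lambda)$, which contradicts Theorem 4(ii). So that theorem is false if its hidden constants are absolute. Its proof bounds the cost of raising the predicted coordinates by $f(P)$. However, those coordinates are priced at the algorithm's own solution, where they can be much more expensive. The informal version of the theorem, which does not divide $\mu$ by a logarithm, is ruled out by Theorem 2 because $p>1$.

**Main ideas.** Local smoothness forces $F$ to grow at most like a polynomial of degree $p$ along rays (Lemma 7). We can therefore run a primal-dual algorithm with prices taken at a scaled-down point. This divides $\mu$ by $\Theta(\log d)$, and the growth bound controls the cost of scaling back. Theorem 4 uses a tree construction in which a later prediction makes the algorithm's earlier purchases $\lambda$ times more expensive.

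### 1.3 Applications

The two cost families treated in [12], polynomials with non-negative coefficients and submodular functions of curvature below one, both admit consistency $1+\varepsilon$. Section 3.1 gives the corresponding robustness bounds.

### 1.4 Related work

Multiplicative updates for online covering go back to [1, 5]. Azar et al. [3] and Chan, Huang and Kang [7] treated convex objectives with monotone gradients. For growth degree $p$, the ratio $O(p\log d)^p$ is achieved in [3], which also contains lower bounds for $p$-th powers of norms. Evaluating a gradient at a rescaled point is an idea from this line of work. There, convexity and polynomial growth are assumptions. Here, convexity is absent and the growth bound is derived. Norm objectives are studied in [14, 11]. Local smoothness was introduced in [15], by analogy with smooth games [16].

With predictions, Grigorescu et al. [9] extended [4] to general covering programs. Switching between advice and a competitive algorithm is a known technique for linear costs; see the discussion in [10], which attributes it to Roie Levin. Lemma 9 adapts that technique. Grigorescu, Lin and Song [10] study convex objectives with monotone gradients and advice supplied in advance. They state consistency $O(\frac1{1-\eta})$ and robustness $O((p\log\frac d\eta)^p)$. Predictions of requests and of dual solutions are considered in [2] and [8], respectively. None of [2, 8, 9, 10] covers general locally smooth objectives.

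## 2 Preliminaries

**Multilinear extension.** Write $T\sim x$ for a random set that contains each $e$ independently with probability $x_e$. Then $F(x)=\mathbb E_{T\sim x}f(T)$. The function $F$ is non-decreasing and affine in each coordinate, and $\nabla_eF(x)=\mathbb E_{T\sim x}[f(T\cup\{e\})-f(T\setminus\{e\})]\ge0$. We write $x\vee u$ for the coordinatewise maximum, and $x(S)=\sum_{e\in S}x_e$.

▶ **Definition 5** ([15, 12]). *$F$ is $(\lambda,\mu)$-locally smooth if, for every $S\subseteq\mathcal E$ and all vectors $x^e\in[0,1]^n$ with $e\in S$,*
$$\sum_{e\in S}\nabla_eF(x^e)\le\lambda f(S)+\mu F\Big(\bigvee_{e\in S}x^e\Big).$$

By monotonicity, the last argument may be replaced by any common upper bound on the $x^e$. The property is preserved by sums, and by increasing $\lambda$ or $\mu$. Setting all $x^e=x$ and averaging over $S\sim u$ gives
$$\langle u,\nabla F(x)\rangle\le\lambda F(u)+\mu F(x)\qquad\text{for all }u,x\in[0,1]^n.\tag{1}$$

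**Covering constraints.** Constraint $t$ is $\sum_ea^t_ex_e\ge1$, with $a^t\ge0$. We assume that $a^t(\mathcal E)\ge1$, so the instance is feasible.

## 3 A Scaled Primal-Dual Framework

Throughout this section, $F$ is $(\lambda,\mu)$-locally smooth with $\lambda\ge1$ and $\mu>0$. We begin with two consequences of (1).

▶ **Lemma 6.** *For all $x,u\in[0,1]^n$, we have $F(x\vee u)\le e^\mu F(x)+\lambda e^\mu F(u)$.*

**Proof.** Let $\varphi(s)=F(x+s(u-x)^+)$ for $s\in[0,1]$. Since $(u-x)^+\le u$ and $\nabla F\ge0$, inequality (1) gives $\varphi'(s)\le\lambda F(u)+\mu\varphi(s)$. Hence $(e^{-\mu s}\varphi(s))'\le\lambda F(u)$. Integrating over $[0,1]$ proves the claim. ◀

▶ **Lemma 7** (Polynomial growth). *For all $x\in[0,1]^n$ and $\sigma\in(0,1]$,*
$$F(x)\le\lambda\,\sigma^{-p}F(\sigma x).$$

**Proof.** Assume that $\lambda>1$, so $r>1$. The case $\lambda=1$ follows by letting $\lambda$ decrease to $1$, because $p$ is continuous in $\lambda$.

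Put $\psi(t)=F(t\sigma x)$ for $t\in[1,1/\sigma]$. Applying (1) to the vector $s\sigma x$ at the point $t\sigma x$ gives
$$s\,\psi'(t)\le\lambda\psi(s)+\mu\psi(t)\qquad\text{for all }s,t\in[1,1/\sigma].\tag{2}$$
Let $m$ be the maximum of $\psi(t)/t^p$ on this interval, and let $t$ be the smallest maximizer. It suffices to show that $m\le\lambda\psi(1)$. This is clear if $t=1$. Otherwise $\psi(t)=mt^p$, and comparison from the left gives $\psi'(t)\ge pmt^{p-1}$.

Suppose that $t>r$. Taking $s=t/r$ in (2) gives
$$\lambda\psi(t/r)\ge\frac{mt^p}{r}(p-\mu r)=\frac{mt^p}r.$$
Since $\lambda r=r^p$, this says that $\psi(t/r)\ge m(t/r)^p$. So $t/r$ is a smaller maximizer, a contradiction.

Therefore $t\le r$. Taking $s=1$ in (2) gives
$$\lambda\psi(1)\ge mt^{p-1}(p-\mu t)\ge mt^{p-1}(p-\mu r)\ge m.\qquad◀$$

**Formulation.** Like [12, 15], we use knapsack-cover inequalities [6]. Let $y$ be the current vector, let $A=\{e:y_e=1\}$, and let $a$ be the current constraint. If $a(A)<1$, define
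$$b_e=\min\Big\{1,\frac{a_e}{1-a(A)}\Big\}\ \text{ for }e\notin A,\qquad b_e=0\ \text{ for }e\in A.$$
Call the constraint *open* if $a(A)<1$ and $\sum_eb_ey_e<1$. A constraint that is not open is satisfied by $y$, because $a_e\ge(1-a(A))b_e$. Moreover, while the constraint is open,
$$b(S)\ge1\quad\text{for every set }S\text{ with }a(S)\ge1.\tag{3}$$
Indeed, either some $e\in S$ has $b_e=1$, or $b(S)=a(S\setminus A)/(1-a(A))\ge1$.

**Algorithm.** Fix a scale $\sigma\in(0,1]$ and let $L=\lceil\log_2d\rceil$. Each $y_e$ moves through the *levels* $0,2^{-L},2^{-L+1},\dots,1$. The *price* of $e$ is
$$\pi_e(y)=\sigma\nabla_eF(\sigma y).$$
By multilinearity, raising $y_e$ by $\delta$ increases $F(\sigma y)$ by exactly $\delta\pi_e(y)$.

Each resource pays for its raises from a credit $c_e$, which is a discrete form of the multiplicative update. A second credit $c'_e$ favours predicted resources, in the spirit of [4, 12]. The clock $\tau$ plays the role of the dual objective.

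> **Algorithm 1** (scale $\sigma$). Initially $y$, all credits and $\tau$ are zero. When constraint $t$ arrives, repeat the first applicable step while the constraint is open, recomputing $A$ and $b$ each time.
>
> 1. If some $e\notin A$ has $c_e\ge\pi_e(y)$, raise $y_e$ by one level and set $c_e=0$.
> 2. If some $e\in P_t\setminus A$ has $c'_e\ge\pi_e(y)$, set $y_e=1$.
> 3. Increase $\tau$ at rate $1$ and every $c_e$ at rate $b_e$. If some $e\in P_t$ has $b_e>0$, choose one such $e$ and increase $c'_e$ at rate $1$. Stop as soon as step 1 or step 2 applies.

By (3), some $b_e$ is positive, so step 3 ends and is followed by a raise. There are at most $n(L+1)$ raises in total. Thus the algorithm terminates on every constraint, and $y$ is feasible.

▶ **Lemma 8.** *On every input, the output $y$ of Algorithm 1 satisfies*
$$F(\sigma y)\le\rho\sigma\big(\lambda\,\mathrm{OPT}+\mu F(\sigma y)\big).\tag{4}$$
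*If the prediction is feasible, it also satisfies*
$$F(\sigma y)\le3\sigma\big(\lambda f(P)+\mu F(\sigma y)\big).\tag{5}$$

**Proof.** Let $\tau$ be the final clock value.

**Cost.** A raise in step 1 from level $z$ has size at most $z+2^{-L}$. It therefore increases $F(\sigma y)$ by at most $(z+2^{-L})c_e$. All of $c_e$ was collected while $y_e=z$. So we can charge these raises to step 3 at rate
$$\sum_eb_e(y_e+2^{-L})\le1+d\,2^{-L}\le2.$$
Here we used that the constraint is open, that $b_e\le1$, and that at most $d$ of the $b_e$ are positive. A raise in step 2 costs at most $c'_e$ and happens at most once per resource. The second credits sum to at most $\tau$. Hence $F(\sigma y)\le3\tau$.

**Prices.** Let $\beta_e$ be the largest price of $e$ during the run. It is attained at some vector below the final $y$. Definition 5 therefore gives
$$\beta(S)\le\sigma\big(\lambda f(S)+\mu F(\sigma y)\big)\qquad\text{for every }S.\tag{6}$$
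A credit grows only while it is below the current price, so neither credit of $e$ ever exceeds $\beta_e$. There are $L+1$ levels below $1$. Hence the total amount ever added to $c_e$ is at most $(L+1)\beta_e$.

**Time.** Let $S^*$ be an optimal set. By (3), the first credits of $S^*$ grow at total rate at least $1$ whenever the clock runs. Thus $\tau\le(L+1)\beta(S^*)$, and (6) gives (4).

If the prediction is feasible, (3) shows that step 3 always finds some $e\in P_t$ with $b_e>0$. Thus $\tau=\sum_{e\in P}c'_e\le\beta(P)$, and (6) gives (5). ◀

To get consistency close to $e^\mu$, we run Algorithm 1 in the background and adopt its solution only when the prediction is infeasible or much more expensive.

> **Algorithm 2** (threshold $K$). Initially $x=0$. At step $t$, let $y^t$ be the current solution of the background algorithm. If $P_t$ satisfies constraint $t$ and $f(P_t)\le KF(y^t)$, set $x\leftarrow x\vee\mathbf 1_{P_t}$. Otherwise set $x\leftarrow x\vee y^t$.

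▶ **Lemma 9.** *Suppose that $F(x\vee u)\le\alpha F(x)+\alpha'F(u)$ for all $x,u$, where $\alpha,\alpha'\ge1$, and that the background algorithm is $\Gamma$-robust. Then Algorithm 2 with $K=\alpha'/\varepsilon$ is $(\alpha+\varepsilon)$-consistent and $\alpha'(1+\alpha/\varepsilon)\Gamma$-robust.*

**Proof.** Both updates satisfy the new constraint. Let $t_1$ and $t_2$ be the last steps using the first and the second update. If an update is never used, take its index to be $0$, with $P_0=\emptyset$ and $y^0=0$. Both sequences $P_t$ and $y^t$ are non-decreasing, so $x=\mathbf 1_{P_{t_1}}\vee y^{t_2}$. Hence
$$F(x)\le\alpha f(P_{t_1})+\alpha'F(y^{t_2}).$$

**Robustness.** We have $f(P_{t_1})\le KF(y^{t_1})\le K\Gamma\,\mathrm{OPT}$ and $F(y^{t_2})\le\Gamma\,\mathrm{OPT}$.

**Consistency.** We have $f(P_{t_1})\le f(P)$. If the prediction is feasible, then also $F(y^{t_2})\le f(P_{t_2})/K\le f(P)/K$. ◀

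**Proof of Theorem 1.** Run Algorithm 1 with $\sigma=\min\{1,r/(p\rho)\}$. Then $\mu\rho\sigma\le1-1/p$, so (4) gives
$$F(\sigma y)\le p\rho\sigma\lambda\,\mathrm{OPT}.$$
If $\sigma=1$, this is at most $\lambda(p\rho)^p\,\mathrm{OPT}$. Otherwise it equals $r\lambda\,\mathrm{OPT}=r^p\,\mathrm{OPT}$, and Lemma 7 gives
$$F(y)\le\lambda\Big(\frac{p\rho}r\Big)^pr^p\,\mathrm{OPT}=\lambda(p\rho)^p\,\mathrm{OPT}.$$
This holds for any predictions, including empty ones, which proves the first claim.

By Lemma 6, we can apply Lemma 9 with $\alpha=e^\mu$ and $\alpha'=\lambda e^\mu$. For $\varepsilon\le1$, this gives consistency $e^\mu+\varepsilon$ and robustness at most $2e^{2\mu}\lambda\Gamma/\varepsilon$. Substituting $\Gamma=\lambda(p\rho)^p$ proves the second claim. ◀

**Proof of Theorem 3.** Take $\sigma=1$. Since $3\mu\le\rho\mu\le4/5$, inequalities (4) and (5) give (a). Lemmas 6 and 9 with $\Gamma=5\lambda\rho$ give (b), because $10e^{2\mu}\le10e^{8/15}<18$. ◀

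### 3.1 Applications

Let $\varepsilon\in(0,1]$ and $d\ge2$. The two inputs of Lemma 9 may come from different properties of $F$, and both applications use this freedom.

#### 3.1.1 Polynomial costs

**Problem.** Let $f(T)=\sum_i\phi_i(w_i(T))$, where the weight vectors $w_i$ are non-negative. Each $\phi_i$ is a polynomial of degree at most $k$ with non-negative coefficients and no constant term. Such costs model energy and congestion.

▶ **Proposition 10.** *These costs admit a $(1+\varepsilon)$-consistent and $\big(O(k^2\log d/\varepsilon)\big)^k$-robust fractional algorithm.*

**Proof.** For $\mu\in(0,1]$, put $\lambda_\mu=k(3k/\mu)^{k-1}$. For $1\le j\le k$ and $z,a\ge0$, we have
$$(z+a)^j-z^j\le\lambda_\mu a^j+\mu z^j.$$
If $a\le\mu z/(2k)$, the left side is at most $(e^{\mu/2}-1)z^j\le\mu z^j$. Otherwise $z+a\le3ka/\mu$, and the left side is at most $ja(z+a)^{j-1}\le\lambda_\mu a^j$.

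By convexity, $\nabla F$ is non-decreasing, and the marginal costs of the elements of $S$ at load $z$ sum to at most $\phi_i(z+w_i(S))-\phi_i(z)$. Taking expectations shows that $F$ is $(\lambda_\mu,\mu)$-locally smooth.

Theorem 3(a) with $\mu=4/(5\rho)$ gives $\Gamma=(O(k\rho))^k$. Lemma 6 with $\mu=\varepsilon/4$ gives $\alpha\le1+\varepsilon/2$ and $\alpha'\le2\lambda_{\varepsilon/4}$. Now apply Lemma 9 with $\varepsilon/2$ in place of $\varepsilon$. ◀

#### 3.1.2 Submodular costs

**Problem.** Let $f$ be monotone and submodular with total curvature $\kappa_f<1$. Then $F$ is $(\frac1{1-\kappa_f},0)$-locally smooth [12, Appendix B.3]. Here the usual switching argument for subadditive costs applies.

▶ **Proposition 11.** *These costs admit a $(1+\varepsilon)$-consistent and $O\big(\frac{\log d}{(1-\kappa_f)\varepsilon}\big)$-robust fractional algorithm.*

**Proof.** Using one uniform threshold per resource, we can realize $T\sim x\vee u$ as the union of a set distributed as $x$ and a set distributed as $u$. Subadditivity gives $F(x\vee u)\le F(x)+F(u)$. Apply Theorem 3(a), and then Lemma 9 with $\alpha=\alpha'=1$. ◀

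## 4 Lower Bounds

Fix a deterministic $C$-consistent and $R$-robust algorithm, and put $D=d-1$. The objective will depend on $\lambda,\mu,d,R$, but it is fixed before any constraint arrives. Every prefix of an input is itself an input, so robustness holds after each step.

### 4.1 Two building blocks

The first block is the standard elimination game for online covering, with one extra resource. Let $B$ be a set of $D$ resources, and let $g\notin B$ be a *fallback*. Start with $Q=B$ and release the constraint $x_g+x(Q)\ge1$. After the algorithm responds, stop if $|Q|=1$. Otherwise delete from $Q$ a resource of largest value, and repeat. The last resource in $Q$ is the *survivor*.

▶ **Lemma 12.** *The survivor alone satisfies all constraints of the game, and so does $g$. If $x_g\le1/2$ at the end, then $x(B)\ge H_D/2$, and the deleted resources have total value at least $(H_D-1)/2$.*

**Proof.** Both resources occur in every constraint. If $x_g\le1/2$ at the end, then this holds throughout. So when $|Q|=j$, the largest value in $Q$ is at least $1/(2j)$. Sum over $j$. ◀

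The second block is an expensive resource with a multiplicative surcharge. Let $\nu=\min\{\mu,\ln\lambda\}$ and $W>0$. Take a resource $q$ and a set $Z$ of $m$ further resources, and define
$$f_0(T)=W\cdot\mathbf 1[q\in T]\cdot(1+\nu/m)^{|T\cap Z|}.$$

▶ **Lemma 13.** *The extension $F_0$ is $(\lambda,\mu)$-locally smooth. It is not $(\lambda',\mu')$-locally smooth for any $\lambda'$ and any $\mu'<\nu$.*

**Proof.** We have $F_0(x)=Wx_q\prod_{z\in Z}(1+\nu x_z/m)$. Thus $\nabla_qF_0\le e^\nu W\le\lambda f_0(\{q\})$, and $\nabla_zF_0\le(\nu/m)F_0$ for each $z\in Z$. Summing proves the first claim. For the second, take $S=Z$ and all $x^e=\mathbf 1_{\{q\}}$. The gradients sum to $\nu W$, while $f_0(Z)=0$ and $F_0(\mathbf 1_{\{q\}})=W$. ◀

Both constructions below use an objective $f=f_0+f_1$, where $f_1$ depends only on other resources. Both start with the following *opening*. The oracle recommends $q$, and the constraints $x_q+x_z\ge1$ arrive for all $z\in Z$. Since $f(Z)=0$, robustness forces $x_q=0$, and hence $x_z=1$ for all $z\in Z$. From then on,
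$$F_0(x)=Wx_q(1+\nu/m)^m.\tag{7}$$
Any solution that avoids $q$ can include $Z$ for free.

### 4.2 Proof of Theorem 2

**Objective.** Take $M$ disjoint blocks of $D$ resources, with union $U$. Define
$$f_1(T)=\Phi(|T\cap U|),\qquad\Phi(j)=j^p+\xi j,\qquad\xi=\max_{1\le j\le MD}\frac{(j+1)^p-j^p}j.$$
For fixed $p$ and $d$, we have $\xi=O(1+M^{p-2})$. Since $p>1$, it follows that $\Phi(M)/M^p\to1$ as $M\to\infty$. Set $W=2R\,\Phi(M)$.

**Smoothness.** The weighted AM–GM inequality gives
$$p\,s\,t^{p-1}\le r^{p-1}s^p+\frac{p-1}r\,t^p=\lambda s^p+\mu t^p\qquad(s,t\ge0).$$
For integers $s\ge1$ and $1\le j\le MD$, we deduce
$$s\big(\Phi(j+1)-\Phi(j)\big)\le\lambda s^p+\mu(j+1)^p+\xi s\le\lambda\Phi(s)+\mu\Phi(j).\tag{8}$$
The second step uses $(j+1)^p\le j^p+\xi j$. The outer inequality also holds for $j=0$, since $s\Phi(1)\le\Phi(s)$.

Let $x$ dominate all the vectors $x^e$, and let $j=|T\cap U|$ for $T\sim x$. Convexity of $\Phi$ gives $\nabla_eF_1(x^e)\le\mathbb E[\Phi(j+1)-\Phi(j)]$ for $e\in U$. Taking expectations in (8) with $s=|S\cap U|$ shows that $F_1$ is $(\lambda,\mu)$-locally smooth.

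**Input.** After the opening, play the elimination game on each block with fallback $q$. The survivors and $Z$ form a feasible set, so $\mathrm{OPT}\le\Phi(M)$. Robustness gives $Wx_q\le R\,\Phi(M)$, that is, $x_q\le1/2$. By Lemma 12 and Jensen's inequality,
$$F_1(x)\ge x(U)^p\ge(MH_D/2)^p.$$
Hence $R\ge(MH_D/2)^p/\Phi(M)$.

Finally, release the constraint $x_q\ge1$. The prediction $\{q\}$ is feasible and costs $W$. By (7),
$$C\ge(1+\nu/m)^m+\frac{(MH_D/2)^p}{2R\,\Phi(M)}.$$
Let $m,M\to\infty$, and note that $e^\nu=\min\{\lambda,e^\mu\}$. ◀

This proof also applies to randomized algorithms with guarantees in expectation against an oblivious adversary. The game deletes a resource of largest expected value, the opening forces its conclusion almost surely, and Jensen's inequality is applied over both sources of randomness.

### 4.3 Proof of Theorem 4

Here $\ell\ge4$, $h\ge1/2$ and $\nu=\mu$. Choose an integer $J\ge1$ with $2^J\ge\ell/4$. Choose an integer $M\ge\ell$ such that $Mh/2$ is an integer and is at least $2\ell/\mu$. Put
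$$i_j=2^jM,\qquad\kappa_j=i_jh/2\quad(0\le j\le J),\qquad W=4RM.$$

**Objective.** Take a complete $D$-ary rooted tree of depth $i_J$. Its edges are resources, and we call their set $U$. An *antichain* is a set of edges with no two on a common root-to-leaf path. For a node $v$, let $N_v$ consist of the edges that go from a proper ancestor of $v$ to a child off the root-to-$v$ path. Each $N_v$ is an antichain.

For every $j$ and every node $v$ of depth $i_j$, add a resource $g_v$, called a *trigger*, with capacity $\kappa_v=\kappa_j$. For a set $T$ of resources, define two quantities.

- $w(T)$ is the largest size of an antichain in $T\cap U$.
- $\operatorname{mt}(T)$ is the largest number of edges of $T$ that can be assigned to triggers of $T$, where $g_v$ accepts at most $\kappa_v$ edges, all from $N_v$.

Set
$$f_1(T)=|T\cap U|+\ell\,w(T)+\ell\sum_{g_v\in T}\kappa_v+\ell^2\operatorname{mt}(T).$$
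This function is non-decreasing. A path from the root to depth $i\ge M$ costs $i+\ell\le2i$.

**Smoothness.** Let $N(T)=\bigcup_{g_v\in T}N_v$, and let $\gamma(T)$ be the number of triggers in $T$. We claim that
$$|S\cap N(T)|\le w(S)+2\gamma(T)\qquad\text{for all }S,T.\tag{9}$$
This is trivial if $\gamma(T)=0$. Otherwise, let $Y$ be the union of the root-to-$v$ paths over $g_v\in T$. It is a rooted tree with at most $\gamma(T)$ leaves.

The edges of $N(T)$ outside $Y$ have their upper endpoints in $Y$, so they form an antichain. At most $w(S)$ of them lie in $S$. An edge of $N(T)$ inside $Y$ has a sibling in $Y$, so it leaves a node with at least two children in $Y$. A rooted tree has at most twice as many such edges as leaves. This proves (9).

Adding a trigger $g_v$ to a set raises $f_1$ by at most $\ell\kappa_v+\ell^2\kappa_v=\lambda\ell\kappa_v$. Adding an edge $e$ to $T$ raises $f_1$ by at most $\lambda+\ell^2\,\mathbf 1[e\in N(T)]$, and this bound is non-decreasing in $T$. Let $x$ dominate all the $x^e$, and let $T\sim x$. Using (9),
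$$
\begin{aligned}
\sum_{e\in S}\nabla_eF_1(x^e)&\le\lambda|S\cap U|+\lambda\ell\sum_{g_v\in S}\kappa_v+\ell^2w(S)+2\ell^2\,\mathbb E\gamma(T)\\
&\le\lambda f_1(S)+\mu F_1(x).
\end{aligned}
$$
The last step uses $2\ell\le\mu\kappa_0$ and $f_1(T)\ge\ell\kappa_0\gamma(T)$. So $F_1$ is $(\lambda,\mu)$-locally smooth.

**The cost of a trigger.** For every trigger $g_v$,
$$x(N_v)\ge\kappa_v\quad\Longrightarrow\quad\mathbb E_{T\sim x}\operatorname{mt}(T)\ge x_{g_v}\kappa_v/2.\tag{10}$$
To see this, put $X=|T\cap N_v|$. Then $\operatorname{mt}(T)\ge\mathbf 1[g_v\in T]\min\{\kappa_v,X\}$, and the two factors are independent. Lowering edge probabilities can only decrease the expectation of the second factor, so assume $\mathbb EX=\kappa_v$. Then $\operatorname{Var}X\le\kappa_v$, and
$$\mathbb E\min\{\kappa_v,X\}=\kappa_v-\tfrac12\mathbb E|X-\kappa_v|\ge\kappa_v-\tfrac12\sqrt{\kappa_v}\ge\kappa_v/2.$$

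**Stage 0.** After the opening, start at the root. Play the elimination game on the child edges of the current node with fallback $q$, and move down along the survivor. Repeat until a node $v_0$ of depth $M$ is reached.

The path to $v_0$ together with $Z$ is feasible, so $\mathrm{OPT}\le2M$. Robustness gives $x_q\le2RM/W=1/2$. The deleted edges are exactly $N_{v_0}$, so Lemma 12 gives
$$x(N_{v_0})\ge Mh/2=\kappa_0.$$

**Part (i).** Since $N_{v_0}$ is an antichain, $F(x)\ge\ell\,x(N_{v_0})\ge\ell Mh/2$. Hence $R\ge\ell h/4$.

**Part (ii).** Suppose that $R\le\ell^2h/32$. Continue with stages $j=1,\dots,J$. In stage $j$, the oracle additionally recommends $g_{v_{j-1}}$. The descent continues, with this trigger as the fallback, until it reaches a node $v_j$ of depth $i_j$.

We show by induction that $x(N_{v_j})\ge\kappa_j$ at the end of stage $j$. At that time $\mathrm{OPT}\le2i_j=4i_{j-1}$. The induction hypothesis, (10) and robustness give
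$$\frac{\ell^2\,i_{j-1}h}4\,x_{g_{v_{j-1}}}\le F(x)\le4R\,i_{j-1}.$$
Thus $x_{g_{v_{j-1}}}\le16R/(\ell^2h)\le1/2$. Lemma 12 now applies to every game of the stage, so
$$x(N_{v_j})\ge\kappa_{j-1}+(i_j-i_{j-1})h/2=\kappa_j.$$

After stage $J$, recommend $g_{v_J}$ and release the constraint $x_{g_{v_J}}\ge1$. By (10), the algorithm pays at least $\ell^2\kappa_J/2$. The prediction is feasible and contains no edge and no element of $Z$. Also $W\le\ell^2hM/8\le\ell\kappa_J$, by the choice of $J$. Hence
$$f(P)=W+\ell\sum_{j=0}^J\kappa_j\le3\ell\kappa_J,$$
and $C\ge\ell/6$.

**Part (iii).** For arbitrary $R$, continue differently after stage 0. Recommend $g_{v_0}$, and release the constraints $x_q\ge1$ and $x_{g_{v_0}}\ge1$. The prediction is feasible and costs $W+\ell\kappa_0$. By (7) and (10), the algorithm pays at least
$$W(1+\mu/m)^m+\ell\kappa_0+\ell^2\kappa_0/2.$$
Let $m\to\infty$. Since $e^\mu-1\le1\le\ell/4$, we obtain
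$$C\ge e^\mu+\frac{\ell\kappa_0(\ell/2+1-e^\mu)}{W+\ell\kappa_0}\ge e^\mu+\frac{\ell^2h}{32R+4\ell h}\ge e^\mu+\frac{\ell^2h}{48R}.$$
The last inequality uses part (i). ◀

## 5 Conclusion

Local smoothness with any fixed parameters is enough for a polylogarithmic competitive ratio in online fractional covering, and the parameters determine the exponent exactly. For fixed $\lambda\ge e^\mu$, the best consistency approaches $e^\mu$ at rate $\Theta(\log^pd/R)$ as the robustness $R$ grows.

Three questions remain. First, outside the range of Theorem 3, our upper and lower bounds differ by a factor depending on $\lambda$ and $\mu$. Second, when $\lambda<e^\mu$, we only know that the limiting consistency lies between $\lambda$ and $e^\mu$. Third, Theorem 4 concerns deterministic algorithms and uses predictions that grow over time. We do not know whether the quadratic dependence on $\lambda$ persists under randomization, or when the whole prediction is given in advance.
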